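# Abelian Group Codes for Classical-Quantum Channels: The One-shot Bound without Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the one-shot achievability theorem of Pang, Pradhan and Mahdavifar for codes over a finite Abelian group on a classical-quantum channel with finite-dimensional output. The proof yields smaller constants and does not use tilted subspaces. We split the Gram matrix of the code into a diagonal part, a part of small Hilbert–Schmidt norm multiplied by a diagonal factor, and a part of small trace norm. A polar decomposition then supplies the decoder. We recover their asymptotic lower bound for every finite Abelian group and their capacity formula for cyclic groups. That formula fails as stated for $\mathbb Z_2\oplus\mathbb Z_2$, and we prove a corrected version for every finite Abelian group.

## I. Introduction

We consider the transmission of classical data over a classical-quantum (CQ) channel whose input alphabet is a finite Abelian group $G$, with a codebook that must be a coset of a subgroup. Without this constraint, the capacity was found by Holevo [1] and by Schumacher and Westmoreland [2], and Wang and Renner [3] gave one-shot bounds through hypothesis testing. Abelian group codes for classical channels were analyzed by Como and Fagnani [4] and by Sahebi and Pradhan [5].

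Pang, Pradhan and Mahdavifar [6] joined these two lines of work. Their central result, [6, Theorem 4], gives a group code of rate $R$ with error probability

$$
\epsilon'\le \sqrt\epsilon\,\big[33+16|\Theta|\zeta(G)\big]+8\sum_{\theta\in\Theta}2^{(1-\omega_\theta)R-I_{\rm H}^{\epsilon_\theta}(\theta)}
\quad\text{whenever }\sum_{\theta\in\Theta}\epsilon_\theta\le\epsilon. \tag{1}
$$

Here $\theta$ indexes subgroups of the message group, and $\zeta(G)$ counts the prime factors of $|G|$ with multiplicity. The remaining notation is given in Section III. The difficulty is that each $\theta$ comes with its own binary test, and these tests need not commute.

The proof in [6] combines the tests by Sen's method [7]. It dilates them to projectors, enlarges the channel with random labels, tilts the rejected subspaces and estimates their span. It then controls the averaged tilted states, applies the Hayashi–Nagaoka inequality [8], and returns to the original channel.

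The simplest version of this method that we know is due to Wilde [9], who treats multiple-access channels. He removes the smoothing estimates by using deterministic labels, and he decodes with Cheng's trace inequality [10]. His argument retains the labelled states, the estimate for a span of tilted subspaces, and the final removal of the labels.

The contributions of this paper are the following.

1. We prove (1), for all the parameters allowed in [6], with a right-hand side at least four times smaller (Theorem 1). The channel is never modified and the tests are never merged into one. Beyond elementary properties of matrix norms, we use only the Powers–Størmer inequality, whose short proof is included.
2. We deduce a single-letter formula for the group capacity (Theorem 2). It contains the lower bound of [6, Theorem 8] and agrees with that theorem for cyclic groups. Example 1 shows that a correction is needed in general.

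Several ingredients are borrowed. Block Gram matrices are a standard tool in state discrimination; see Montanaro [11]. The closest argument to ours is that of Lee and Lami [12], who bound the decoding error by a Hilbert–Schmidt distance from the block diagonal and split each Gram entry with a binary test. Their bound charges the missed-detection probability once for every competing message, which is too costly for (1). Our new step is to collect all missed-detection terms in one matrix and estimate its *trace norm*, so that this probability is charged once per subgroup. The estimate uses inclusion–exclusion, in the spirit of the mean-zero decompositions for multipartite decoupling and covering [13], [14]. The code ensemble and the genie-aided converse are adapted from [5], [6].

Sections II and III give the definitions and the ensemble. Section IV contains the one-shot proof, Section V treats the asymptotic regime, and Section VI gives the example.

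## II. Preliminaries

### A. CQ Channel Model and Group Codes

Let $G$ be a nontrivial finite Abelian group. A CQ channel $\mathcal N=\{\rho_x\}_{x\in G}$ is a family of density operators on a finite-dimensional space $\mathcal B$. Logarithms are to base two.

An $(n,\Omega,\tau)$ *group transmission system* has three parts: a codebook, which is a coset of a subgroup of $G^n$ of size $\Omega$; an encoder from $\Omega$ equiprobable messages into the codebook; and a decoding POVM with average error probability at most $\tau$. A rate $R$ is achievable if, for every $\tau>0$ and all large $n$, such a system exists with $\frac1n\log\Omega\ge R-\tau$. The *group capacity* $C(\mathcal N)$ is the supremum of the achievable rates.

### B. Hypothesis Testing Relative Entropy

For $0<\epsilon<1$, let

$$
D_{\rm H}^\epsilon(\rho\|\sigma)=-\log\min\{\operatorname{tr}[\Lambda\sigma]:0\le\Lambda\le I,\ \operatorname{tr}[\Lambda\rho]\ge1-\epsilon\}.
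$$

For Theorem 2 we need the direct part of the quantum Stein lemma [15]: $\liminf_{t\to\infty}\frac1tD_{\rm H}^\epsilon(\rho^{\otimes t}\|\sigma^{\otimes t})\ge D(\rho\|\sigma)$.

### C. A Matrix Inequality

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. For a matrix $A$, let $|A|=(A^\dagger A)^{1/2}$.

**Lemma 1** (Powers–Størmer [16], in polar form). *For square matrices $A,C$ of the same size, there is a unitary $U$ with*

$$
\|UA-C\|_2^2\le\|A^\dagger A-C^\dagger C\|_1 .
$$

*Proof.* Put $\Delta=|A|-|C|$ and $S=|A|+|C|$. Then $A^\dagger A-C^\dagger C=\frac12(\Delta S+S\Delta)$ and $S\ge\pm\Delta$. Pairing with $\operatorname{sgn}\Delta$ gives

$$
\|A^\dagger A-C^\dagger C\|_1\ge\operatorname{tr}[|\Delta|S]\ge\operatorname{tr}[\Delta^2].
$$

Write $A=U_1|A|$ and $C=U_2|C|$ with $U_1,U_2$ unitary, and take $U=U_2U_1^\dagger$. ∎

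## III. Abelian Group Code Ensemble

### A. The Message Group

For each prime $p$ dividing $|G|$, let $p^{r_p}$ be the largest power of $p$ that is the order of an element of $G$. Put $\mathcal S=\{(p,s):1\le s\le r_p\}$. A *message group* is a nontrivial group

$$
J=\bigoplus_{(p,s)\in\mathcal S}\mathbb Z_{p^s}^{k_{p,s}},\qquad k_{p,s}\ge0. \tag{2}
$$

Its weights are $w_{p,s}=k_{p,s}/\sum_{(q,t)}k_{q,t}$, and its one-shot rate is $R=\log|J|$.

Let $\bar\Theta$ be the set of integer vectors $\theta=(\theta_{p,s})$ with $0\le\theta_{p,s}\le s$, ordered coordinatewise. These vectors are written $\hat\theta$ in [6]. Let $\mathbf s$ be the largest one, and set

$$
\Theta=\bar\Theta\setminus\{\mathbf s\},\qquad L=|\Theta|+1,\qquad J_\theta=\bigoplus_{(p,s)}p^{\theta_{p,s}}\mathbb Z_{p^s}^{k_{p,s}}.
$$

For $a\in J$, let $\theta(a)$ be the largest $\theta\in\bar\Theta$ with $a\in J_\theta$. The sets $T_\theta=\{a:\theta(a)=\theta\}$, some of which may be empty, partition $J$, and $T_{\mathbf s}=\{0\}$. Moreover,

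$$
|T_\theta|\le|J_\theta|=|J|^{1-\omega_\theta},\qquad
\omega_\theta=\frac{\sum_{(p,s)}\theta_{p,s}w_{p,s}\log p}{\sum_{(p,s)}s\,w_{p,s}\log p}. \tag{3}
$$

### B. The Image Ensemble

Call a family $K=(K_{p,s})_{(p,s)\in\mathcal S}$ of subgroups of $G$ *admissible* if $p^sK_{p,s}=0$ for all $(p,s)$, and $K_{p,s}=0$ whenever $w_{p,s}=0$. Fix such a family and an element $b\in G$. Define

$$
H_\theta=\sum_{(p,s)}p^{\theta_{p,s}}K_{p,s},\qquad
\bar\rho_{\theta,x}=\frac1{|H_\theta|}\sum_{h\in H_\theta}\rho_{x+h}.
$$

With $X$ uniform on $b+H_0$, put

$$
I_{\rm H}^\epsilon(\theta)=D_{\rm H}^\epsilon\Big(\mathbb E\big[|X\rangle\langle X|\otimes\rho_X\big]\ \Big\|\ \mathbb E\big[|X\rangle\langle X|\otimes\bar\rho_{\theta,X}\big]\Big). \tag{4}
$$

**Remark 1.** In [6], one fixes a decomposition $G=\bigoplus_{p,r,m}\mathbb Z_{p^r}^{(m)}$ and a vector $\eta$ of nonnegative integers. This corresponds to the admissible family

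$$
K_{p,s}=\bigoplus_{r,m}p^{\,\eta_{p,r,m,s}+\max(r-s,0)}\,\mathbb Z_{p^r}^{(m)}\qquad(w_{p,s}\ne0). \tag{5}
$$

For this family, $H_\theta$ is the subgroup $H_{\eta+\hat\theta}$ of [6], and (4) is the quantity $I_{\rm H}^\epsilon(\overline X_{\eta,b};[X_{\eta,b}],Y)$ used there.

Draw a homomorphism $\phi:J\to G$ by sending the standard generators of each $\mathbb Z_{p^s}^{k_{p,s}}$ to independent uniform elements $g_{p,s,l}\in K_{p,s}$. Independently, draw $V$ uniformly from $b+H_0$. The codeword of $u\in J$ is $x_u=\phi(u)+V$.

**Lemma 2** (cf. [5]). *Each $x_u$ is uniform on $b+H_0$. If $v-u\in T_\theta$, then, given $x_u$, the codeword $x_v$ is uniform on $x_u+H_\theta$.*

*Proof.* Since $\phi(J)\subseteq H_0$, the shift $V$ makes $x_u$ uniform and independent of $\phi$. For $a=v-u$, we have $x_v-x_u=\sum a_{p,s,l}\,g_{p,s,l}$. The summands are independent and uniform on the subgroups $a_{p,s,l}K_{p,s}$, so their sum is uniform on the sum of these subgroups. Integers prime to $p$ act invertibly on $K_{p,s}$, and hence $\sum_la_{p,s,l}K_{p,s}=p^{\theta_{p,s}}K_{p,s}$. ∎

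## IV. One-shot Classical-Quantum Group Coding

**Theorem 1.** *Let $\{\rho_x\}_{x\in G}$ be a CQ channel, $J$ a message group, $K$ an admissible family and $b\in G$. Let $\epsilon_\theta\in(0,1)$ satisfy $\sum_{\theta\in\Theta}\epsilon_\theta\le\epsilon$. Then there are an encoder $u\mapsto\phi(u)+V$, with $\phi:J\to G$ a homomorphism and $V\in G$, and a decoding POVM whose average error probability satisfies*

$$
\epsilon'\le4L\sqrt\epsilon+\sum_{\theta\in\Theta}|T_\theta|\,2^{-I_{\rm H}^{\epsilon_\theta}(\theta)}. \tag{6}
$$

**Remark 2.** By (3) and $\zeta(G)\ge1$, the right-hand side of (6) is at most a quarter of that of (1). A nontrivial kernel of $\phi$ forces $\epsilon'\ge\frac12$. So whenever the bound (1) is at most $1$, the map $\phi$ is injective and we obtain a $(1,|J|,\epsilon')$ group transmission system. With Remark 1, this gives [6, Theorem 4] for every $J$ and $(\eta,b)$.

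**Proof.**

**Step 1: Reduction to a fixed code.** Both states in (4) are block diagonal in $x$. For each $\theta\in\Theta$, we may therefore take an optimal test at level $\epsilon_\theta$ of the form $\sum_x|x\rangle\langle x|\otimes\Lambda_{\theta,x}$. For a code in the ensemble, define the missed-detection and false-alarm totals

$$
\mu=\frac1{|J|}\sum_{u}\sum_{\theta\in\Theta}\operatorname{tr}[(I-\Lambda_{\theta,x_u})\rho_{x_u}],\qquad
\beta=\frac1{|J|}\sum_{u\ne v}\operatorname{tr}[\Lambda_{\theta(v-u),x_u}\rho_{x_v}].
$$

By Lemma 2, $\mathbb E\mu\le\epsilon$, and $\mathbb E\beta$ equals the sum in (6). Since $\mathbb E\sqrt\mu\le\sqrt\epsilon$, it suffices to show that every fixed code has a decoder with

$$
\Pr(\text{error})\le\beta+4L\sqrt\mu. \tag{7}
$$

We may assume $\beta\le1$ and $L\sqrt\mu\le1$, as (7) is trivial otherwise.

**Step 2: Splitting the Gram matrix.** All matrices below are indexed by $J\times J$, and their entries are operators on $\mathcal B$. Put $a_u=(\rho_{x_u}/|J|)^{1/2}$ and define:

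- $D$, the diagonal matrix with entries $a_u$;
- $A$, with $A_{0v}=a_v$ and all other rows zero;
- $E_\theta$ for $\theta\in\Theta$, with $(E_\theta)_{0v}=(I-\Lambda_{\theta,x_v})a_v$ and all other rows zero, and $E_{\mathbf s}=0$;
- $F$, with $F_{uv}=\Lambda_{\theta(v-u),x_u}a_v$ for $u\ne v$ and zero diagonal.

Since $\Lambda^2\le\Lambda$ whenever $0\le\Lambda\le I$, we have

$$
\|A\|_2=\|D\|_2=1,\qquad\sum_\theta\|E_\theta\|_2^2\le\mu,\qquad\|F\|_2^2\le\beta.
$$

Let $Q_\theta$ be the map that keeps the entries $(u,v)$ with $v-u\in T_\theta$ and sets the others to zero. For $u\neq v$, split the Gram entry as $a_ua_v=a_u\Lambda a_v+a_u(I-\Lambda)a_v$, with $\Lambda=\Lambda_{\theta(v-u),x_u}$. In matrix form this reads

$$
A^\dagger A=D^2+DF+M,\qquad M=\sum_\theta Q_\theta(E_\theta^\dagger A). \tag{8}
$$

**Step 3: The decoder.** Complete the square with $C=D+\frac12F$. Taking Hermitian parts in (8) gives

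$$
A^\dagger A-C^\dagger C=\tfrac12(M+M^\dagger)-\tfrac14F^\dagger F.
$$

By Lemma 1, some unitary $U$ satisfies $\|UA-C\|_2^2\le\|M\|_1+\beta/4$.

The operators $\Pi_u=(U_{u0})^\dagger U_{u0}$ form a POVM on $\mathcal B$. Since $(UA)_{uv}=U_{u0}a_v$, we have $\|(UA)_{uv}\|_2^2=\operatorname{tr}[\Pi_u\rho_{x_v}]/|J|$. As $D$ is diagonal,

$$
\Pr(\text{error})=\sum_{u\ne v}\|(UA)_{uv}\|_2^2\le\|UA-D\|_2^2\le2\|UA-C\|_2^2+\tfrac12\|F\|_2^2\le\beta+2\|M\|_1. \tag{9}
$$

**Step 4: The trace norm of $M$.** It remains to prove $\|M\|_1\le2L\sqrt\mu$. Let $P_\xi$ keep the entries with $v-u\in J_\xi$. This is the pinching along the cosets of $J_\xi$, so it increases neither the trace norm nor the operator norm. Inclusion–exclusion in each coordinate gives

$$
Q_\theta=\sum_{\xi\in N(\theta)}\pm P_\xi,\qquad N(\theta)=\{\xi\in\bar\Theta:\xi-\theta\in\{0,1\}^{\mathcal S}\}. \tag{10}
$$

It follows at once that

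$$
\|M\|_1\le2^{|\mathcal S|}\sum_\theta\|E_\theta\|_2\|A\|_2\le2^{|\mathcal S|}\sqrt{L\mu}.
$$

This already proves (7) with $2^{|\mathcal S|+1}\sqrt L$ in place of $4L$. The rest of the proof only adjusts this constant, by using (8) a second time.

For $\kappa\in\bar\Theta$, put $\ell_\kappa=\prod_{(p,s)}(s-\kappa_{p,s}+1)$, so that $1\le\ell_\kappa\le\ell_0=L$. With $\wedge$ denoting the coordinatewise minimum,

$$
\sum_{\theta\ge\kappa}\ \sum_{\xi,\xi'\in N(\theta)}\ell_{\xi\wedge\xi'}\le\ell_\kappa^3. \tag{11}
$$

Indeed, both sides factor over $\mathcal S$. In one coordinate, let $i=s-\theta_{p,s}+1$. The value $i=1$ contributes $1$, and each $i\ge2$ contributes $3i+(i-1)\le i^3-(i-1)^3$. These bounds telescope.

Let $m=\max_\kappa\|P_\kappa M\|_1/\ell_\kappa$, and fix a maximizing $\kappa$. Choose a unitary $Z$ with $\|P_\kappa M\|_1=\operatorname{tr}[Z^\dagger P_\kappa M]$. Put

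$$
Z_\theta=Q_\theta Z,\qquad W=\sum_{\theta\ge\kappa}Z_\theta^\dagger Z_\theta.
$$

Since $P_\kappa M=\sum_{\theta\ge\kappa}Q_\theta(E_\theta^\dagger A)$, the Cauchy–Schwarz inequality and (8) give

$$
(m\ell_\kappa)^2=\Big|\sum_{\theta\ge\kappa}\operatorname{tr}[E_\theta^\dagger AZ_\theta^\dagger]\Big|^2\le\mu\operatorname{tr}[A^\dagger AW]=\mu\operatorname{tr}[(D^2+DF+M)W]. \tag{12}
$$

By (10), $W$ is a signed sum of the contractions $(P_\xi Z)^\dagger(P_{\xi'}Z)$, indexed as in (11). In particular, $\|W\|_\infty\le\ell_\kappa^3$. We bound the three terms of (12).

- The maps $Q_\theta$ keep disjoint sets of entries and $D$ is diagonal. Hence $\operatorname{tr}[D^2W]=\sum_{\theta\ge\kappa}\|Q_\theta(ZD)\|_2^2\le\|ZD\|_2^2=1$.
- Consequently, $|\operatorname{tr}[DFW]|\le\|F\|_2\|WD\|_2\le\big(\beta\|W\|_\infty\operatorname{tr}[D^2W]\big)^{1/2}\le\ell_\kappa^{3/2}$.
- The contraction $(P_\xi Z)^\dagger(P_{\xi'}Z)$ is block diagonal along the cosets of $J_{\xi\wedge\xi'}$. Its trace against $M$ therefore has modulus at most $\|P_{\xi\wedge\xi'}M\|_1\le m\ell_{\xi\wedge\xi'}$. By (11), $|\operatorname{tr}[MW]|\le m\ell_\kappa^3$.

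Dividing (12) by $\ell_\kappa^2$ and using $L\sqrt\mu\le1$, we obtain

$$
m^2\le2\mu+\mu Lm\le2\mu+\sqrt\mu\,m.
$$

Thus $m\le2\sqrt\mu$, and $\|M\|_1=\|P_0M\|_1\le2L\sqrt\mu$. Substituting in (9) proves (7) and the theorem. ∎

## V. Group Coding in the Asymptotic Regime

For an admissible family $K$ and $b\in G$, let $I_\theta(K,b)$ be the quantum relative entropy of the two states in (4). Equivalently, with $B$ the channel output and $S$ the von Neumann entropy,

$$
I_\theta(K,b)=\mathbb E\big[S(\bar\rho_{\theta,X})-S(\rho_X)\big]=I(X;B\mid X+H_\theta).
$$

**Theorem 2.** *For every finite Abelian group $G\neq0$ and every CQ channel $\mathcal N=\{\rho_x\}_{x\in G}$ with finite-dimensional output,*

$$
C(\mathcal N)=\sup_{w,\alpha}\ \min_{\theta:\,\omega_\theta<1}\ \frac1{1-\omega_\theta}\sum_{K,b}\alpha_{K,b}\,I_\theta(K,b). \tag{13}
$$

*Here $w$ ranges over probability vectors on $\mathcal S$, and $\alpha$ over distributions on pairs $(K,b)$ with $K$ admissible for $w$.*

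The proof is given in the Appendix.

**Remark 3.** The expression in [6, Theorem 8] is (13) with $K$ restricted to the families (5), where the indeterminate terms with $\omega_\theta=1$ are omitted. It is therefore an achievable rate for every $G$. If $G$ is cyclic, every admissible family has the form (5), and the two formulas coincide.

For other groups, a coordinate of a code can range over a subgroup that is not a direct sum of subgroups of the chosen cyclic factors. The converse argument in [6] does not account for this case.

## VI. Example

**Example 1.** Let $G=\mathbb Z_2\oplus\mathbb Z_2$, with qubit outputs

$$
\rho_{00}=|0\rangle\langle0|,\qquad\rho_{11}=|1\rangle\langle1|,\qquad\rho_{01}=\rho_{10}=I/2.
$$

Here $\Theta=\{0\}$, so (13) is the largest value of $I(X;B)$ with $X$ uniform on a coset of a subgroup.

The families (5) allow only the subgroups $G$, $\mathbb Z_2\oplus0$, $0\oplus\mathbb Z_2$ and $0$. Their cosets give the values $\frac12$, $h(\frac14)-\frac12$, $h(\frac14)-\frac12$ and $0$, where $h$ is the binary entropy. The formula of [6, Theorem 8] therefore equals $\frac12$.

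However, $\{00,11\}^n$ is a group code of rate $1$ with zero error. Formula (13) gives the correct value $1$ through $K_{2,1}=\{00,11\}$. Since the outputs commute, the example also applies to the classical formula in [6, Theorem 7].

## Appendix: Proof of Theorem 2

*Achievability.* Fix $w$, $\alpha$ and a rate $R>0$ strictly below the minimum in (13). By continuity, we may assume that $\alpha$ is rational, with common denominator $d$. It suffices to treat lengths $n=td$, since other lengths are reached by appending fewer than $d$ zeros.

Assign each pair $(K,b)$ to $n\alpha_{K,b}$ coordinates. Taking direct sums gives a family of subgroups of $G^n$ and a shift. Choose

$$
k_{p,s}=\Big\lceil nR\,w_{p,s}\Big/\sum_{(q,j)\in\mathcal S}j\,w_{q,j}\log q\Big\rceil .
$$

The family is then admissible for $J$. Also, $\log|J|\ge nR$ and $\log|J_\theta|=(1-\omega_\theta)nR+O(1)$, with $\omega_\theta$ computed from the fixed vector $w$.

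Apply Theorem 1 to $G^n$, which has the same $\mathcal S$ and $L$ as $G$, with every $\epsilon_\theta$ equal to a fixed $\delta$. The states in (4) are $t$-th tensor powers, so Stein's lemma gives

$$
I_{\rm H}^\delta(\theta)\ge n\sum_{K,b}\alpha_{K,b}I_\theta(K,b)-o(n).
$$

Hence each term of the sum in (6) with $\omega_\theta<1$ tends to zero. If $\theta\in\Theta$ and $\omega_\theta=1$, then $J_\theta=0$ and $T_\theta$ is empty. The error probability is thus at most $4L\sqrt{L\delta}+o(1)$, which can be made arbitrarily small. Once it is below $\frac12$, the encoder is injective. So $R$ is achievable.

*Converse.* Consider an $(n,\Omega,\tau)$ system with $\Omega\ge2$ and $\tau\le\frac12$. Assign to each codeword the sum of the POVM elements of the messages mapped to it. This decodes a uniform codeword with the same error probability, so we may take the encoder to be bijective.

By the structure theorem for finite Abelian groups, the codebook is $\phi(J)+(b_1,\dots,b_n)$, where $J$ has the form (2) and $\phi=(\phi_1,\dots,\phi_n)$ is an injective homomorphism. Put

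$$
K^i_{p,s}=\phi_i\big(\mathbb Z_{p^s}^{k_{p,s}}\big).
$$

Each family $K^i$ is admissible, and its associated subgroups are $H^i_\theta=\phi_i(J_\theta)$. Let $w$ be the weights of $J$, and let $\alpha$ be the empirical distribution of the pairs $(K^i,b_i)$.

Fix $\theta$ with $\omega_\theta<1$. Let $U$ be the uniform message and $\hat U=U+J_\theta$ its coset. The input $X_i=\phi_i(U)+b_i$ is uniform on $b_i+H_0^i$. Given $\hat U$, it is uniform on a coset of $H^i_\theta$. Therefore $I(X_i;B_i\mid\hat U)=I_\theta(K^i,b_i)$.

A receiver who is told $\hat U$ chooses among $|J_\theta|$ messages with error probability at most $\tau$. Fano's inequality, the Holevo bound and subadditivity of entropy give

$$
(1-\tau)\log|J_\theta|-h(\tau)\le I(U;B^n\mid\hat U)\le\sum_{i=1}^nI(X_i;B_i\mid\hat U)=n\sum_{K,b}\alpha_{K,b}I_\theta(K,b).
$$

Since $J_\theta\neq0$, we have $\log|J_\theta|=(1-\omega_\theta)\log\Omega\ge1$. It follows that

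$$
\big(1-\tau-h(\tau)\big)\frac{\log\Omega}{n}\le\frac1{1-\omega_\theta}\sum_{K,b}\alpha_{K,b}I_\theta(K,b).
$$

Minimizing over $\theta$ bounds the left-hand side by the right-hand side of (13). Letting $\tau\to0$ completes the proof. ∎
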